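\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Generalisation error below the Wasserstein rate:\\ Estimates and optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks that minimise the empirical $L^p$ loss at $N$ independent points with law $\mu$.
Loulakis and Makridakis bounded their generalisation error by the best approximation error plus the Lipschitz constant of the residual times the Wasserstein distance $W_p(\mu,\mu_N)$.
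Under the same hypotheses we replace this distance by a remainder which can be smaller by a power of $N$.
We prove (i) upper and lower bounds for the remainder, at most a logarithm apart, for every law with finite $p$-th moment on a separable metric space;
(ii) its exact worst-case order on $[0,1]^d$, which is $\sqrt{\log N/N}$ for $d=2$, $p\le2$, and $N^{-1/\max\{d,p,2\}}$ otherwise, against the exponent $1/\max\{d,2p\}$ of $W_p$;
(iii) that if the approximation error is allowed a factor $1+\varepsilon$, the remainder is equivalent to the $L^p$ distance from a test point to the nearest sample, up to an absolute constant and a factor of order $\varepsilon^2$ in the sample size.
\end{abstract}

\section{Deep neural network interpolation}

\subsection{The model problem}
A function $f:D\to\R$ is observed at points $X_1,\dots,X_N$ drawn independently from a probability measure $\mu$. A network is fitted to these values, and we ask how far it is from $f$ in $L^p(\mu)$, $1\le p<\infty$. The typical case is $D\subset\R^d$. Unless stated otherwise, however, $(D,\rho)$ is any separable metric space and $\mu$ is any Borel probability measure on it with finite $p$-th moment. We leave aside the trivial case of a Dirac mass. We write
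\[
\mu_N=\frac1N\sum_{i=1}^N\delta_{X_i},\qquad
\|g\|_p=\|g\|_{L^p(\mu)},\qquad \|g\|_{p,N}=\|g\|_{L^p(\mu_N)} .
\]

\subsection{Discrete spaces and training}
Let $V$ be the set of functions realised by a given architecture. Nothing about the architecture will be used, so $V$ may be any set of Borel functions on $D$.

\begin{Definition}[\textsc{interpolant}]
A $V$-interpolant of $f$ is a minimiser $u_X$ of $\|v-f\|_{p,N}$ over $v\in V$. We assume that it exists and is selected measurably, and that the residual $u_X-f$ has a finite Lipschitz constant $L_X$. Its generalisation error is $\|u_X-f\|_p$.
\end{Definition}

\section{State of the art and results}

The main estimate of Loulakis and Makridakis \cite[Theorem 4.1]{LM}, see also the recent survey \cite{Mak}, is
\begin{equation}\label{eq:LM}
\|u_X-f\|_p\le\|\varphi-f\|_{p,N}+L_X\,W_p(\mu,\mu_N)\qquad\text{for all }\varphi\in V .
\end{equation}
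It involves the regularity of the computed function alone, and the approximation error enters with constant one. We shall keep both features.

For measures on $[0,1]^d$, the bounds of \cite{FG} give $\EE W_p(\mu,\mu_N)\le CN^{-1/\max\{d,2p\}}$, with an extra logarithmic factor if $d=2p$. This exponent is optimal for $W_p$. The rate is printed as $N^{-p/d}$ in \cite[Theorem 4.2]{LM}, but that is the rate of $\EE W_p^p$ for $d>2p$. It does not hold for the generalisation error when $p>1$; see Remark \ref{rem:relu}. All our comparisons refer to the corrected exponent $1/\max\{d,2p\}$.

The smallest random variable which can take the place of $W_p(\mu,\mu_N)$ in the proof of \eqref{eq:LM} is the \emph{gap}
\begin{equation}\label{eq:gap}
G_{p,N}=\sup\big\{\|g\|_p-\|g\|_{p,N}:\ \Lip(g)\le1\big\}\le W_p(\mu,\mu_N).
\end{equation}
We shall measure it by the \emph{random quantisation error}
\[
e_p(n)=\Big(\EE\min_{i\le n}\rho(Y,X_i)^p\Big)^{1/p},
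\]
where $Y$ is a test point with law $\mu$, independent of the sample.

\subsubsection*{A smaller remainder under the same hypotheses}
Theorem \ref{thm:main} states that
\begin{equation}\label{eq:two}
c_p\max_{1\le n\le N}\sqrt{\frac nN}\;e_p(n)\ \le\ \|G_{p,N}\|_{L^p(\PP)}\ \le\ C_p\sum_{0\le k\le\log_2N}\sqrt{\frac{2^k}N}\;e_p(2^k),
\end{equation}
with constants depending only on $p$. The point is the square root in the weights. A transport plan must move every excess of mass, and a relative excess $\sqrt{n/N}$ produces a weight $(n/N)^{1/(2p)}$. The same excess changes an $L^p$ norm only by the relative amount $\sqrt{n/N}$.

In Theorem \ref{thm:rates} we find the exact worst-case order of the remainder on the cube, for all $d$ and $p$, including the critical logarithms. The exponent is strictly better than that of \eqref{eq:LM} whenever $p>1$ and $d<2p$. For least squares in dimensions $1,2,3$, the rate $N^{-1/4}$ becomes $N^{-1/2}$, $\sqrt{\log N/N}$ and $N^{-1/3}$ respectively. For $p=1$ or $d\ge2p$ the theorem shows that no better exponent is possible.

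\subsubsection*{An estimate which is optimal for every law}
In Theorem \ref{thm:eps} we prove that, for $N\ge16/\varepsilon^2$ and $L_X\le L_N$,
\[
\EE\|u_X-f\|_p\le(1+\varepsilon)\inf_{\varphi\in V}\|\varphi-f\|_p+288\,L_N\,e_p\big(\lfloor\varepsilon^2N/16\rfloor\big).
\]
No density, doubling or covering condition is needed, and no logarithm appears. Conversely, for every $\mu$ there are $L_N$-Lipschitz residuals with zero loss whose error has $L^p(\PP)$ norm exactly $L_Ne_p(N)$.

\subsubsection*{Remarks on bibliography}
The closest result to \eqref{eq:two} is due to Boedihardjo \cite{Boe}, and we borrow its form. He bounds $\EE W_1(\mu,\mu_N)$ above by a dyadic sum of optimal uniform quantisation errors, and below, up to a factor $\sqrt{\log N}$, by the largest term. His upper bound for $W_p$ has the weights $(2^k/N)^{1/(2p)}$, and he shows that this exponent cannot be improved. The new content of \eqref{eq:two} is therefore the case $p>1$.

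The planar rate for $p=1$ is that of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}, extended to general measures by Talagrand \cite{Tal}. The smoothing of test functions in Proposition \ref{prop:plane} is in the spirit of \cite{AST,BL}. Transport to an empirical measure with spare capacity was studied by del Barrio and Matr\'an \cite{BM}. They proved that it has the rate of random quantisation when $\mu$ is uniform on the cube; see \cite{HHP} for related tail bounds for Poisson points. Proposition \ref{prop:match} establishes this comparison for all measures on all separable metric spaces.

Uniform approximation of $L^p$ norms by sample averages is usually treated by chaining; see \cite{DKM} and its references. Our extraction of a factor $\|g\|_p^{p-1}$ by H\"older's inequality is standard there. Entropy arguments can be expected to recover the exponents of Theorem \ref{thm:rates}. They do not by themselves give \eqref{eq:two}, or the correct logarithms when $d=\max\{p,2\}$. Bounds which improve when the empirical loss is small appear in \cite{SST} for smooth losses and in \cite{HKK} for the $L^1$ loss, both with logarithmic factors, and in \cite{ZDKS} for Gaussian data. Transport bounds with local Lipschitz constants, for Lipschitz losses, are given in \cite{Hou}. For Lebesgue measure on convex domains, norms of the distance to the sample characterise the error of the best recovery method \cite{KS}. Here the method is an arbitrary minimiser of the unweighted loss, and $\mu$ is arbitrary.

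\section{Probabilistic setting and preliminaries}

Let $Y,X_1,X_2,\dots$ be independent with law $\mu$. We put
\[
\sigma=\mu-\mu_N,\qquad \Delta_n(x)=\min_{i\le n}\rho(x,X_i),
\]
so that $e_p(n)^p=\EE\|\Delta_n\|_p^p>0$. Balls $B(x,r)$ are closed. The gap is a Lipschitz function of the sample, hence measurable. Constants $c,C>0$ depend only on $p$, and also on $d$ when $D=[0,1]^d$.

\subsection{Balls of prescribed mass}
For $0<m<1$ let
\[
r_m(x)=\min\{r\ge0:\mu(B(x,r))\ge m\}.
\]
This is a $1$-Lipschitz function of $x$, and $\mu\{y:\rho(x,y)<r_m(x)\}\le m$. As a function of $m$ it is the quantile function of $\rho(x,Y)$. Hence $\Delta_n(x)$ has the law of $r_{U_n}(x)$, where $U_n$ is the minimum of $n$ independent uniform variables on $(0,1)$. Since $\PP(U_n\ge\frac1{2n})\ge\frac12$, we obtain
\begin{equation}\label{eq:quant}
e_p(n)^p=\EE\|r_{U_n}\|_p^p,\qquad \|r_{1/(2n)}\|_p\le2e_p(n).
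\end{equation}

\subsection{Partitions without light cells}
The next lemma selects balls greedily, smallest first, as is done in facility location \cite{MP}.

\begin{Lemma}\label{lem:part}
For every $n\ge1$ there is a Borel map $T_n:D\to D$ with finitely many values, each taken on a set of mass at least $1/(2n)$, such that $\|\rho(\cdot,T_n(\cdot))\|_p\le18\,e_p(n)$.
\end{Lemma}

\begin{proof}
Let $s(x)=r_{1/(2n)}(x)+e_p(n)$ and $B^*(x)=B(x,2s(x))$. Having chosen $z_1,\dots,z_{i-1}$, consider the points $x$ for which $B^*(x)$ misses $B^*(z_1),\dots,B^*(z_{i-1})$. Choose $z_i$ among them so that $s(z_i)$ is at most twice the infimum of $s$ over these points. The balls $B_i=B(z_i,s(z_i))$ are disjoint and have mass at least $1/(2n)$, so the procedure stops.

For $x\in D$ let $j(x)$ be the first $j$ such that $B^*(x)$ meets $B^*(z_j)$. Then $s(z_{j(x)})\le2s(x)$, and so $\rho(x,z_{j(x)})\le6s(x)$. If $x\in B_i$, then also $s(z_i)\le2s(x)$: otherwise $B^*(x)\subset B^*(z_i)$, which forces $j(x)=i$, a contradiction.

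Set $T_n=z_i$ on $B_i$, and $T_n(x)=z_{j(x)}$ outside $\bigcup_iB_i$. Then $\rho(x,T_n(x))\le6s(x)$ everywhere, and $\|s\|_p\le3e_p(n)$ by \eqref{eq:quant}.
\end{proof}

\subsection{Random quantisation in finite dimensions}
The following packing argument is classical, cf.\ \cite{BD}.

\begin{Lemma}\label{lem:cube}
If $D$ is a bounded subset of a $d$-dimensional normed space, then
\[
e_p(n)\le3\operatorname{diam}(D)\,n^{-1/\max\{d,p\}} .
\]
\end{Lemma}

\begin{proof}
Assume $\operatorname{diam}(D)=1$. Let $t_i$ be the distance from $X_i$ to the nearest other point among $X_1,\dots,X_{n+1}$. The open balls with centres $X_i$ and radii $t_i/2$ are disjoint and lie in a ball of radius $3/2$. Thus $\sum_it_i^d\le3^d$, and $\EE t_1^d\le3^d/n$ by symmetry. Since $e_p(n)^p=\EE t_1^p$, the claim follows from Jensen's inequality if $p\le d$, and from $t_1\le1$ if $p\ge d$.
\end{proof}

\section{Estimates through random quantisation}

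\subsection{General laws}

\begin{Theorem}[\textsc{two-sided estimate of the remainder}]\label{thm:main}
For every $N\ge1$ the gap satisfies \eqref{eq:two}. For every sample and every $\varphi\in V$,
\begin{equation}\label{eq:path}
\|u_X-f\|_p\le\|\varphi-f\|_{p,N}+L_X\,G_{p,N}.
\end{equation}
In particular, if $L_X\le L_N$ almost surely, then
\begin{equation}\label{eq:mean}
\EE\|u_X-f\|_p\le\inf_{\varphi\in V}\|\varphi-f\|_p+C_p\,L_N\sum_{0\le k\le\log_2N}\sqrt{\frac{2^k}N}\;e_p(2^k).
\end{equation}
\end{Theorem}

\begin{proof}
Inequality \eqref{eq:path} follows from \eqref{eq:gap} and the minimality of $u_X$. Since $\EE\|\varphi-f\|_{p,N}\le\|\varphi-f\|_p$, it gives \eqref{eq:mean} once \eqref{eq:two} is proved.

\medskip\noindent\emph{Step 1: the upper bound.}
Let $K=\lfloor\log_2N\rfloor$. For $1\le k\le K$ let $\mathcal P_k$ be the partition of $D$ into the level sets of $T_{2^k}$, and let $\mathcal P_0=\{D\}$. These partitions need not be nested. Let $P_k$ be the operator of $\mu$-averaging over the cells of $\mathcal P_k$, and let
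\[
\Pi_k=\sum_{Q\in\mathcal P_k}\frac{\mu|_Q\otimes\mu|_Q}{\mu(Q)} .
\]
Both marginals of $\Pi_k$ equal $\mu$. By Lemma \ref{lem:part}, and by the definition of $e_p(1)$ when $k=0$,
\begin{equation}\label{eq:Pi}
\|\rho\|_{L^p(\Pi_k)}\le36\,e_p(2^k).
\end{equation}
The kernel of $P_k$ with respect to $\mu$ is bounded by $2^{k+1}$, and further averaging preserves this bound. Hence
\[
(P_K\cdots P_kv)(y)=\int\kappa_k(y,x)v(x)\dd\mu(x),\qquad 0\le\kappa_k\le2^{k+1},
\]
where $\kappa_k$ has $\mu$-integral one in each variable. Put $\xi_k(x)=\int\kappa_k(y,x)\dd\sigma(y)$. For fixed $x$, this is an average of $N$ independent centred variables whose size and variance are at most $2^{k+1}$. Since $2^k\le N$, Bernstein's inequality gives
\begin{equation}\label{eq:xi}
\|\xi_k(x)\|_{L^p(\PP)}\le C\sqrt{2^k/N}\qquad\text{for all }x\in D.
\end{equation}

Let $\Lip(g)\le1$, and set $h=|g|^p$, $a=\|g\|_p$ and $b=(\int P_Kh\dd\mu_N)^{1/p}$. We have the telescoping identity
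\[
P_Kh-a^p=\sum_{k=1}^KP_K\cdots P_k(h-P_{k-1}h).
\]
Integrating it against $\sigma$ yields
\[
a^p-b^p=\sum_{k=1}^K\int\xi_k(x)\big(h(x)-h(y)\big)\dd\Pi_{k-1}(x,y).
\]
Now $|h(x)-h(y)|\le p\,(|g(x)|^{p-1}+|g(y)|^{p-1})\rho(x,y)$. By H\"older's inequality,
\[
a^p-b^p\le2p\,a^{p-1}\sum_{k=1}^KA_k,\qquad
A_k^p=\int|\xi_k(x)|^p\rho(x,y)^p\dd\Pi_{k-1}(x,y).
\]
If $a>b$, then $a^p-b^p\ge a^{p-1}(a-b)$. So in all cases $a\le b+2p\sum_kA_k$.

Next, the probability measure $\kappa_K(y,x)\dd\mu_N(y)\dd\mu(x)$ has $y$-marginal $\mu_N$, and the $L^p$ norm of $g(x)$ under it is $b$. Minkowski's inequality gives
\[
b\le\|g\|_{p,N}+A_*,\qquad A_*^p=\iint\rho(x,y)^p\kappa_K(y,x)\dd\mu_N(y)\dd\mu(x).
\]
The variables $A_k$ and $A_*$ do not depend on $g$. Therefore $G_{p,N}\le A_*+2p\sum_kA_k$. By \eqref{eq:Pi}, \eqref{eq:xi} and Fubini's theorem,
\[
\|A_k\|_{L^p(\PP)}\le C\sqrt{2^k/N}\,e_p(2^{k-1}),\qquad
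\|A_*\|_{L^p(\PP)}=\|\rho\|_{L^p(\Pi_K)}\le36\,e_p(2^K).
\]
As $2^K>N/2$, the upper bound in \eqref{eq:two} follows.

\medskip\noindent\emph{Step 2: a recursion for the radii.}
Put $\Gamma=\|G_{p,N}\|_{L^p(\PP)}$ and $\theta=2^{-8}$. We claim that
\begin{equation}\label{eq:rec}
\|r_m\|_p\le C\sqrt{Nm}\,\Gamma+8\|r_{\theta m}\|_p\qquad\text{for }\tfrac1{2N}<m\le\tfrac34 .
\end{equation}
Fix $M>0$ and let $E=\{x:8r_{\theta m}(x)<r_m(x)\le M\}$. Apply Vitali's covering lemma to the balls $B(x,r_m(x)/4)$, $x\in E$. It gives disjoint balls $B(x_j,t_j/4)$, with $x_j\in E$ and $t_j=r_m(x_j)$, such that the ball of each $x\in E$ meets one of them for which $r_m(x)\le2t_j$. They are finite in number, since each has mass at least $\theta m$. For such $x$ and $j$ we have $\rho(x,x_j)<t_j$, a condition which defines a set of mass at most $m$. Thus
\begin{equation}\label{eq:S}
\int_Er_m^p\dd\mu\le2^pS^p,\qquad\text{where }S^p=m\sum_jt_j^p .
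\end{equation}

Let $b_j=(t_j/4-\rho(\cdot,x_j))_+$ and $Z_j=\int b_j^p\dd\sigma$. The function $b_j$ is at most $t_j$ and vanishes outside a set of mass at most $m\le3/4$. It is at least $t_j/8$ on a set of mass at least $\theta m$. Since $Nm>1/2$, it follows that
\[
\EE Z_j^2\ge c\,t_j^{2p}\,m/N,\qquad \EE Z_j^4\le C\,t_j^{4p}(m/N)^2 .
\]
As $Z_j$ is centred, H\"older's inequality gives
\[
\EE(Z_j)_+=\tfrac12\EE|Z_j|\ge\tfrac12(\EE Z_j^2)^{3/2}(\EE Z_j^4)^{-1/2}\ge c\,t_j^p\sqrt{m/N}.
\]
Let $g$ be the maximum of those $b_j$ for which $Z_j>0$, with $g=0$ if there are none. It is $1$-Lipschitz and $\|g\|_p\le S$. The $b_j$ have disjoint supports, so
\[
\sum_j(Z_j)_+=\|g\|_p^p-\|g\|_{p,N}^p\le p\,S^{p-1}G_{p,N}.
\]
Taking expectations gives $S\le C\sqrt{Nm}\,\Gamma$. Letting $M\to\infty$ in \eqref{eq:S} proves \eqref{eq:rec}.

\medskip\noindent\emph{Step 3: the lower bound.}
The choice $g=\Delta_N$ in \eqref{eq:gap} shows that $\Gamma\ge e_p(N)$. By \eqref{eq:quant}, $\|r_m\|_p\le2\Gamma$ for $m\le1/(2N)$. Since $8\sqrt\theta=1/2$, iteration of \eqref{eq:rec} then yields
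\[
\|r_m\|_p\le C(1+\sqrt{Nm})\,\Gamma\qquad\text{for all }0<m\le\tfrac34 .
\]
Two balls of mass at least $3/4$ intersect, so $\rho(x,y)\le r_{3/4}(x)+r_{3/4}(y)$. Hence $e_p(1)\le C\sqrt N\,\Gamma$. On $(3/4,1)$ the density of $U_n$ is at most $n4^{1-n}$, and $\int_0^1\|r_m\|_p^p\dd m=e_p(1)^p$. Therefore \eqref{eq:quant} gives, for $n\le N$,
\[
e_p(n)^p\le C\,\Gamma^p\,\EE\big(1+\sqrt{NU_n}\big)^p+n4^{1-n}e_p(1)^p\le C\,\Gamma^p(N/n)^{p/2},
\]
where we used $\EE U_n^{p/2}\le Cn^{-p/2}$. This is the lower bound in \eqref{eq:two}.
\end{proof}

\begin{Remark}[\textsc{clustered data}]
If $e_p(n)\asymp n^{-\alpha}$ with $\alpha\ne1/2$, both sides of \eqref{eq:two} have order $N^{-\min\{\alpha,1/2\}}$. For instance, let $\mu$ be uniform on two separated cubes in $\R^d$, $d\ge3$. The gap then has order $N^{-1/d}$ for every $p$. On the other hand $\EE W_p(\mu,\mu_N)\gtrsim N^{-1/(2p)}$, because a mass of order $N^{-1/2}$ must pass from one cube to the other.
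\end{Remark}

\subsection{Exact rates on the cube}
Let $D=[0,1]^d$ with the Euclidean distance, and $N\ge2$. When $\max\{d,p\}=2$, Theorem \ref{thm:main} and Lemma \ref{lem:cube} give only $N^{-1/2}\log N$. To improve this we use two classical facts \cite[Chapter I]{Stein}. Write $\psi_t=t^{-d}\psi(\cdot/t)$.
\begin{itemize}
\item[(H1)] For a probability measure $\nu$ on $\R^d$, the maximal function $M\nu(z)=\sup_{t>0}t^{-d}\nu(B(z,t))$ satisfies $|\{M\nu>s\}|\le C/s$.
\item[(H2)] If $\psi\in C_c^\infty(\R^d)$ has integral zero, the area integral
$v\mapsto\big(\int_0^\infty\!\int_{B(\cdot,t)}|v*\psi_t|^2\dd x\,t^{-d-1}\dd t\big)^{1/2}$
is bounded on $L^q(\R^d)$ for $1<q<\infty$.
\end{itemize}

\begin{Proposition}[\textsc{the line and the plane}]\label{prop:plane}
Let $1\le p\le2$. For every $\mu$ on $[0,1]^d$,
\[
\|G_{p,N}\|_{L^2(\PP)}\le
\begin{cases}CN^{-1/2},&d=1,\\ C\sqrt{\log N/N},&d=2.\end{cases}
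\]
\end{Proposition}

\begin{proof}
\emph{Step 1: two reductions.}
Let $\Lip(g)\le1$ and $a=\|g\|_p>\|g\|_{p,N}$. Since $p\le2$, the function $v=(|g|^p+a^p)^{1/2}$ has $\Lip(v)\le a^{p/2-1}$, and $\|v\|_2=\sqrt2\,a^{p/2}$. Hence
\[
a^{p-1}(a-\|g\|_{p,N})\le a^p-\|g\|_{p,N}^p=\|v\|_2^2-\|v\|_{2,N}^2\le2\sqrt2\,a^{p-1}G_{2,N}.
\]
So $G_{p,N}\le3G_{2,N}$, and we may assume $p=2$.

Replacing $Y$ and every $X_i$ by their images under $T_N$ changes the gap by at most $36e_2(N)\le CN^{-1/2}$ in $L^2(\PP)$. We may therefore assume that
\begin{equation}\label{eq:atoms}
\text{every set has $\mu$-mass either zero or at least $1/(2N)$.}
\end{equation}

Fix the sample and a $1$-Lipschitz $g$ with $a=\|g\|_2>\|g\|_{2,N}$. After extending $g$ and taking its absolute value, we may suppose that it is nonnegative and $1$-Lipschitz on $\R^d$. Since
\begin{equation}\label{eq:goal}
a\,(a-\|g\|_{2,N})\le\int g^2\dd\sigma,
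\end{equation}
we need to bound $\int g^2\dd\sigma$ by $a$ times a random variable not depending on $g$.

\medskip\noindent\emph{Step 2: smoothing with a threshold.}
Let $\chi\ge0$ be smooth and even, with integral one and support in the open unit ball $B_1$. Put $g_t=g*\chi_t$, so that $|g_t-g|\le t$. Fix a smooth $\Phi$ on $[0,\infty)$ with $0\le\Phi(u)\le u^2$, $\Phi=0$ on $[0,5]$, and $\Phi(u)=u^2$ for $u\ge6$. Define
\[
F_t=t^2\Phi(g_t/t).
\]
The three cases $g\le4t$, $4t<g\le7t$ and $g>7t$ each give $|F_t-g^2|\le16\,t\,g$. With $t_0=N^{-1/2}$ we get
\begin{equation}\label{eq:bottom}
\Big|\int(g^2-F_{t_0})\dd\sigma\Big|\le32\,aN^{-1/2}.
\end{equation}
Differentiation gives
\begin{equation}\label{eq:dF}
\partial_tF_t=t\,\Psi(g_t/t)+t\,\Phi'(g_t/t)\,\partial_tg_t,\qquad
\partial_tg_t=\sum_{i=1}^d\partial_ig*\psi^i_t .
\end{equation}
Here $\Psi(u)=2\Phi(u)-u\Phi'(u)$ is supported in $[5,6]$, and $\psi^i(y)=-y_i\chi(y)$ has integral zero. Set
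\[
\alpha(z,t)=\mathbf 1_{\{3t<g(z)\le8t\}}+\big\|(\partial_tg_t)(z+t\,\cdot)\big\|_{H^2(B_1)} .
\]
The derivatives which occur in this norm are $\sum_i\partial_ig*(\partial^\beta\psi^i)_t$, $|\beta|\le2$, evaluated on $B(z,t)$. Let $D'=[-1,2]^d$. Then
\begin{equation}\label{eq:alpha}
\alpha\le C,\qquad \Big\|\int_0^1\alpha(\cdot,t)^2\frac{\dd t}t\Big\|_{L^3(D')}\le C .
\end{equation}
The first bound follows from $|\nabla g|\le1$. In the second, the indicator has $\dd t/t$-integral at most $\log(8/3)$. The other term is controlled by (H2) with $q=6$, applied to $\partial_ig\,\mathbf 1_{[-3,4]^d}$.

On $B(z,t)$ we have $|g_t-g(z)|\le2t$. If $g(z)\le3t$, then $F_t$ and $\partial_tF_t$ vanish on this ball. Suppose that $g(z)>3t$. The function $u(y)=g_t(z+ty)/t$ is at most $2g(z)/t$ on $B_1$, and its first and second derivatives are bounded by $C$. So $\Phi'(u)$ has $C^2(B_1)$ norm at most $Cg(z)/t$. The function $\Psi(u)$ has $C^2(B_1)$ norm at most $C$, and it vanishes if $g(z)>8t$. By \eqref{eq:dF}, in all cases
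\begin{equation}\label{eq:H2}
\big\|\chi\cdot(\partial_tF_t)(z+t\,\cdot)\big\|_{H^2(\R^d)}\le C\,\alpha(z,t)\,g(z)\,\mathbf 1_{\{g(z)>3t\}} .
\end{equation}
Introduce the probability measure $\nu=g^2\mu/a^2$, and put $\lambda(z,t)=t^{-d}\nu(B(z,t))$. If $g(z)>3t$, then $g\ge\frac23g(z)$ on $B(z,t)$, whence
\begin{equation}\label{eq:nu}
g(z)\sqrt{\mu(B(z,t))}\le\tfrac32\,a\,t^{d/2}\lambda(z,t)^{1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: the local noise.}
Let $\sigma_{z,t}$ be the image of $\sigma|_{B(z,t)}$ under $x\mapsto(x-z)/t$, and let $m=\mu(B(z,t))$. All Dirac masses have the same finite norm in the Hilbert space $H^{-2}(\R^d)$, and $\sigma_{z,t}$ is an average of $N$ independent centred vectors in that space. Expanding the fourth moment and using \eqref{eq:atoms},
\[
\EE\|\sigma_{z,t}\|_{H^{-2}}^4\le C\,(m^2N^{-2}+mN^{-3})\le C\,(m/N)^2 .
\]
Thus $\|\sigma_{z,t}\|_{H^{-2}}=\Xi(z,t)\sqrt{m/N}$, where $\EE\,\Xi(z,t)^4\le C$ and $\Xi$ does not depend on $g$. (We set $\Xi=0$ when $m=0$.) For $t\le1$,
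\[
\int\partial_tF_t\dd\sigma=t^{-d}\int_{D'}\big\langle\sigma_{z,t},\,\chi\cdot(\partial_tF_t)(z+t\,\cdot)\big\rangle\dd z .
\]
Combining this with \eqref{eq:H2} and \eqref{eq:nu}, and integrating in $t$, we find
\begin{equation}\label{eq:middle}
\Big|\int(F_1-F_{t_0})\dd\sigma\Big|\le\frac{Ca}{\sqrt N}\,I,\qquad
I=\int_{t_0}^1\!\int_{D'}\alpha\,\Xi\,\lambda^{1/2}\dd z\,\frac{\dd t}{t^{d/2}} .
\end{equation}

To treat $F_1$, let $z_0$ be the centre of $D$, so that $D$ lies in the interior of $B(z_0,1)$. If $g(z_0)\le3$, then $F_1=0$ on $D$. Otherwise $g(z_0)\le\frac32a$, and $F_1-F_1(z_0)$ has $C^2$ norm at most $Ca$ on $B(z_0,1)$. Multiplying by a fixed cut-off and using $\sigma(D)=0$, we obtain
\begin{equation}\label{eq:top}
\Big|\int F_1\dd\sigma\Big|\le Ca\,\|\sigma\|_{H^{-2}},\qquad\text{where }\ \EE\|\sigma\|_{H^{-2}}^2\le C/N .
\end{equation}

\medskip\noindent\emph{Step 4: summation over the scales.}
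By \eqref{eq:goal}, \eqref{eq:bottom}, \eqref{eq:middle} and \eqref{eq:top}, it remains to bound $I$ uniformly in $g$. Note that $\int\lambda(z,t)\dd z=|B_1|$ for every $t$. If $d=1$, the Cauchy--Schwarz inequality gives
\[
I\le C\int_0^1\|\Xi(\cdot,t)\|_{L^2(D')}\,t^{-1/2}\dd t ,
\]
and the right-hand side is bounded in $L^2(\PP)$.

If $d=2$, apply H\"older's inequality for the measure $\dd z\dd t/t$ on $D'\times(t_0,1)$:
\[
I\le\Big(\iint\alpha^2\lambda^{1/2}\Big)^{1/2}\Big(\iint\lambda\Big)^{1/4}\Big(\iint\Xi^4\Big)^{1/4}.
\]
We have $\lambda(z,t)\le M\nu(z)$, and $\|(M\nu)^{1/2}\|_{L^{3/2}(D')}\le C$ by (H1). Together with \eqref{eq:alpha}, this bounds the first factor by $C$. The second factor is at most $C(\log N)^{1/4}$. The third does not depend on $g$, and its $L^4(\PP)$ norm is at most $C(\log N)^{1/4}$. The proposition follows.
\end{proof}

Define
\[
R_{d,p}(N)=\begin{cases}\sqrt{\log N/N},&d=2\text{ and }1\le p\le2,\\[2pt] N^{-1/\max\{d,p,2\}},&\text{otherwise.}\end{cases}
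\]

\begin{Theorem}[\textsc{optimal rate of the generalisation error}]\label{thm:rates}
Let $D=[0,1]^d$ and $N\ge2$. For every $\mu$ and $V$, if $L_X\le L_N$ almost surely, then
\begin{equation}\label{eq:rates}
\EE\|u_X-f\|_p\le\inf_{\varphi\in V}\|\varphi-f\|_p+C\,L_N\,R_{d,p}(N).
\end{equation}
Conversely, there are a law $\mu$, a set $V$ of $1$-Lipschitz functions and a $V$-interpolant of $f=0$ with
\begin{equation}\label{eq:sharp}
\EE\|u_X-f\|_p\ge\inf_{\varphi\in V}\|\varphi-f\|_p+c\,R_{d,p}(N).
\end{equation}
Moreover, $\sup_\mu\EE G_{p,N}\asymp R_{d,p}(N)$. All constants depend only on $d$ and $p$.
\end{Theorem}

\begin{proof}
If $\max\{d,p\}>2$, Lemma \ref{lem:cube} bounds the sum in \eqref{eq:two} by an increasing geometric sum of order $N^{-1/\max\{d,p\}}$. The other cases are covered by Proposition \ref{prop:plane}. Thus $\EE G_{p,N}\le CR_{d,p}(N)$, and \eqref{eq:rates} follows from \eqref{eq:path}. By \eqref{eq:path} again, the lower bound for $\sup_\mu\EE G_{p,N}$ will follow from \eqref{eq:sharp}.

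Suppose first that $\max\{d,p\}>2$. Let $V$ consist of all $1$-Lipschitz functions, and take $u_X=\Delta_N$, which has zero loss. If $\mu$ is uniform, comparison of volumes gives $\|\Delta_N\|_p\ge cN^{-1/d}$. If $\mu$ has two atoms at distance one, the lighter of mass $1/(2N)$, then with probability at least $1/2$ the sample misses that atom and $\|\Delta_N\|_p=(2N)^{-1/p}$. One of these two laws gives \eqref{eq:sharp}.

Now let $\max\{d,p\}\le2$. Take $\mu$ uniform and put $W=W_1(\mu,\mu_N)$. Then $\EE W\ge cR_{d,p}(N)$: this is the theorem of \cite{AKT} for $d=2$, and follows from the test function $x$ for $d=1$. The Efron--Stein inequality gives $\operatorname{Var}W\le C/N$. By the Paley--Zygmund inequality, $\PP(W\ge2\eta)\ge c$ for $\eta=\frac14\EE W$.

For a large $t$, let $V$ consist of the constant $t-\eta$ and of all $1$-Lipschitz $g$ with $\|g\|_p=t$. This set is compact, so minimisers exist. For the functions of norm $t$ we have $\big||g|-t\big|\le\sqrt d$. Taylor's formula then gives, uniformly in $g$ and in the sample,
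\[
\|g\|_{p,N}=t-\int|g|\dd\sigma+O(1/t).
\]
Every $1$-Lipschitz function becomes a positive function of norm $t$ after the addition of a constant. By Kantorovich--Rubinstein duality, the least empirical norm among these functions is therefore $t-W+O(1/t)$. On the event $\{W\ge2\eta\}$ it is smaller than $t-\eta$, so $\|u_X\|_p=t$ there. Since $\inf_{\varphi\in V}\|\varphi\|_p=t-\eta$, we obtain \eqref{eq:sharp}.
\end{proof}

\begin{Remark}[\textsc{a network which attains the bound}]\label{rem:relu}
The function $\min_i|x-X_i|_1$ is realised by a ReLU network whose architecture depends only on $N$ and $d$. It interpolates $f=0$ with $L_X\le\sqrt d$, and it dominates $\Delta_N$. So for $\max\{d,p\}>2$ the rate \eqref{eq:rates} is attained by an ordinary network space. For uniform $\mu$ the error is at least $cN^{-1/d}$, which rules out the rate $N^{-p/d}$ when $p>1$.
\end{Remark}

\begin{Remark}[\textsc{rough targets}]
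Since the metric in Theorem \ref{thm:main} is arbitrary, $f$ need not be regular. Let $f\in L^p(\mu)$ be Borel and suppose that $\Lip(u_X)\le L$, with $L>0$. Then $u_X-f$ is $1$-Lipschitz for the separable metric $L\rho(x,y)+|f(x)-f(y)|$, and \eqref{eq:mean} holds with $L_N=1$ and $e_p$ computed in this metric. Similarly, if $D=[0,1]^d$ and $0\le f\le1$, Theorem \ref{thm:rates} applied to the law of $(Y,f(Y))$ gives the remainder $C(1+L)R_{d+1,p}(N)$.
\end{Remark}

\section{Estimates through incomplete matching}

The terms with small $n$ in \eqref{eq:two} are the price of the constant one in front of the approximation error. We now show that a factor $1+\varepsilon$ removes them. Throughout this section
\[
0<\varepsilon\le1,\qquad n=\lfloor\varepsilon^2N/16\rfloor\ge1 .
\]

\subsection{Matching with spare capacity}

\begin{Lemma}\label{lem:bin}
For every Borel set $Q$,
\[
\EE\big(\mu(Q)-(1+\varepsilon)\mu_N(Q)\big)_+\le\frac1n\,(1-\mu(Q))^n .
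\]
\end{Lemma}

\begin{proof}
We may assume that $t=\mu(Q)\in(0,1)$. Let $\eta=\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. Chernoff's bound gives $\PP(\mu_N(Q)\le(1-\eta)t)\le\exp(-NJ)$, where $J$ is the relative entropy of the Bernoulli law of mean $(1-\eta)t$ with respect to that of mean $t$. We have
\[
J=\int_{(1-\eta)t}^t\frac{u-(1-\eta)t}{u(1-u)}\dd u
\ge\int_0^1(v-1+\eta)_+\,\frac t{1-tv}\dd v
\ge\frac{\eta^2}2\log\frac1{1-t}.
\]
The last step is Chebyshev's integral inequality for two increasing functions. Since $N\eta^2/2\ge2n$, the expectation is at most $t(1-t)^{2n}$. Finally $t(1-t)^n\le1/n$.
\end{proof}

Matching inside nested cells, from fine to coarse, is a standard device; see \cite{DSS,FG}. The cells below are built from $\mu$ instead of a covering of $D$, which keeps the constants free of any dimension.

\begin{Proposition}[\textsc{incomplete matching and nearest neighbours}]\label{prop:match}
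For every $s_0>0$ there is a random measure $\pi$ on $D\times D$ which almost surely has first marginal $\mu$ and second marginal at most $(1+\varepsilon)\mu_N$, and which satisfies
\begin{equation}\label{eq:tail}
\EE\,\pi\{(x,y):\rho(x,y)>144\,s\}\le2\,\PP\big(\Delta_n(Y)>s\big)\qquad\text{for all }s\ge s_0 .
\end{equation}
\end{Proposition}

\begin{proof}
\emph{Step 1: the cells.}
For $j\ge0$ let $s_j=12^js_0$ and
\[
D_j=\{x:\mu(B(x,s_j))\ge1/(2n)\}.
\]
These sets increase with $j$. Choose a maximal set $\mathcal Z_j\subset D_j$ with mutual distances greater than $5s_j$. It is finite, possibly empty. We construct disjoint Borel cells $Q_{j,z}$, $z\in\mathcal Z_j$, such that
\begin{itemize}
\item[(a)] $B(z,2s_j)\subset Q_{j,z}\subset B(z,6s_j)$;
\item[(b)] the cells of level $j$ cover $D_j$, and every cell of level $j-1$ lies in a cell of level $j$.
\end{itemize}
Suppose that level $j-1$ has been constructed; level $-1$ has no cells. By a \emph{block} we mean a cell of level $j-1$ or a single point outside these cells. Blocks have diameter at most $s_j$. Attach every block whose distance from $\mathcal Z_j$ is at most $5s_j$ to the nearest point of $\mathcal Z_j$, breaking ties in a fixed order. Let $Q_{j,z}$ be the union of the blocks attached to $z$.

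Clearly $Q_{j,z}\subset B(z,6s_j)$. A block which meets $B(z,2s_j)$ lies in $B(z,3s_j)$. Its distance from the other points of $\mathcal Z_j$ thus exceeds $2s_j$, and it is attached to $z$. This proves (a). By maximality of $\mathcal Z_j$, every block meeting $D_j$ is attached. Each cell of level $j-1$ contains its centre, which lies in $D_{j-1}\subset D_j$. This proves (b).

\medskip\noindent\emph{Step 2: the plan.}
Start with the supply $\alpha=\mu$ and the capacity $\beta=(1+\varepsilon)\mu_N$. At stage $j=0,1,\dots$, for each cell $Q$ of level $j$, add the measure
\[
\frac{\alpha|_Q\otimes\beta|_Q}{\max\{\alpha(Q),\beta(Q)\}}\qquad(0/0=0)
\]
to $\pi$, and subtract its marginals from $\alpha$ and $\beta$. By (b), each earlier transfer took place entirely inside $Q$ or entirely outside it. Hence $\alpha(Q)-\beta(Q)=\mu(Q)-(1+\varepsilon)\mu_N(Q)$. If $O_j$ is the complement of the cells of level $j$, the supply left after stage $j$ is therefore
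\[
M_j=\mu(O_j)+\sum_{z\in\mathcal Z_j}\big(\mu(Q_{j,z})-(1+\varepsilon)\mu_N(Q_{j,z})\big)_+ .
\]

\medskip\noindent\emph{Step 3: the unmatched mass.}
Put $w_j(x)=(1-\mu(B(x,s_j)))^n=\PP(\Delta_n(x)>s_j)$. The set $O_j$ misses $D_j$, so $w_j\ge1/2$ on it, and $\mu(O_j)\le2\int_{O_j}w_j\dd\mu$.

For $x\in B(z,s_j)$, property (a) gives $B(x,s_j)\subset Q_{j,z}$, and so $w_j(x)\ge(1-\mu(Q_{j,z}))^n$. Since $\mu(B(z,s_j))\ge1/(2n)$, Lemma \ref{lem:bin} yields
\[
\EE\big(\mu(Q_{j,z})-(1+\varepsilon)\mu_N(Q_{j,z})\big)_+\le\frac1n(1-\mu(Q_{j,z}))^n\le2\int_{Q_{j,z}}w_j\dd\mu .
\]
Summing, we obtain
\[
\EE M_j\le2\int_Dw_j\dd\mu=2\,\PP(\Delta_n(Y)>s_j).
\]
Thus $M_j$ decreases to zero almost surely, and $\pi$ has the required marginals. Mass matched up to stage $j$ travels at most $12s_j$, so $\pi\{\rho>12s_j\}\le M_j$. Given $s\ge s_0$, the choice of $j$ with $s\le s_j<12s$ gives \eqref{eq:tail}.
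\end{proof}

\subsection{The optimal remainder for a given law}
Define the relaxed gap
\[
G^\varepsilon_{p,N}=\sup\big\{\|g\|_p-(1+\varepsilon)\|g\|_{p,N}:\ \Lip(g)\le1\big\}.
\]

\begin{Theorem}[\textsc{nearest neighbour bound of the generalisation error}]\label{thm:eps}
For every separable metric space, every $1\le p<\infty$ and every law $\mu$ with finite $p$-th moment,
\begin{equation}\label{eq:eps}
e_p(N)\le\|G^\varepsilon_{p,N}\|_{L^p(\PP)}\le288\,e_p(n),\qquad n=\lfloor\varepsilon^2N/16\rfloor\ge1 .
\end{equation}
For every sample and every $\varphi\in V$ we have $\|u_X-f\|_p\le(1+\varepsilon)\|\varphi-f\|_{p,N}+L_XG^\varepsilon_{p,N}$. If $L_X\le L_N$ almost surely, then
\[
\EE\|u_X-f\|_p\le(1+\varepsilon)\inf_{\varphi\in V}\|\varphi-f\|_p+288\,L_N\,e_p(n).
\]
\end{Theorem}

\begin{proof}
The choice $g=\Delta_N$ gives the lower bound in \eqref{eq:eps}. Let $\pi$ be the plan of Proposition \ref{prop:match}. If $\Lip(g)\le1$, Minkowski's inequality in $L^p(\pi)$ gives
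\[
\|g\|_p\le(1+\varepsilon)^{1/p}\|g\|_{p,N}+\|\rho\|_{L^p(\pi)} .
\]
Hence $G^\varepsilon_{p,N}\le\|\rho\|_{L^p(\pi)}$. By \eqref{eq:tail},
\[
\EE\int\rho^p\dd\pi=144^p\int_0^\infty ps^{p-1}\,\EE\,\pi\{\rho>144s\}\dd s\le144^p\big(s_0^p+2e_p(n)^p\big).
\]
Letting $s_0\to0$ proves \eqref{eq:eps}. The other two assertions follow as in Theorem \ref{thm:main}.
\end{proof}

\begin{Remark}[\textsc{convergence}]
Let $V$ depend on $N$, with $\inf_{\varphi\in V}\|\varphi-f\|_p\to0$. Taking $\varepsilon=1$, we see that $\EE\|u_X-f\|_p^p\to0$ as soon as $L_N\,e_p(\lfloor N/16\rfloor)\to0$. The residual $L_N\Delta_N$ shows that no such conclusion is possible in general unless $L_N\,e_p(N)\to0$. If $e_p(n)\asymp n^{-\alpha}$, the exact condition is thus $L_N=o(N^\alpha)$. For the uniform law on $[0,1]$ it reads $L_N=o(N)$, whereas \eqref{eq:LM} requires $L_N=o(\sqrt N)$.
\end{Remark}

\end{document}
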